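# Near-Optimal Constrained Submodular Minimization via Quadratic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a monotone submodular cost over paths, cuts, matchings or sets of a prescribed size is a basic problem, and in general its approximation ratio grows polynomially with the number $n$ of elements. We study costs whose marginal gains are quadratic forms $u_i^\top h(S)u_i$ in $d$ dimensions. First, we turn any $\gamma$-approximation for linear costs, under any constraint, into a $((1+\epsilon)\frac{d(d+1)}{2}+\gamma)$-approximation, in time polynomial in $n$, $d$ and $1/\epsilon$. The algorithm samples one ordering of the elements without looking at the constraint. Second, we obtain $O(d^2)$ factors for approximating the cost everywhere, for load balancing and for learning. Third, we show under the randomized Exponential Time Hypothesis that no polynomial-time algorithm has ratio $o(d^2/\log d)$, even for paths or cuts in series-parallel graphs.

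## 1 Introduction

Submodular costs describe economies of scale. They arise in network design [GKTW09], image segmentation [JB14] and scheduling [SF11], where one wants the cheapest set that satisfies a combinatorial constraint. Even simple constraints make this hard. Under the constraint $|S|\ge k$, polynomially many value queries cannot achieve ratio $o(\sqrt{n/\log n})$ [SF11]. Paths, spanning trees and perfect matchings also have polynomial lower bounds [GKTW09].

Liu, Qin, Song, Wang and Zhao [LQS+23] represent a submodular function by a *quadratic embedding*. Each element $i$ has a vector $u_i\in\mathbb R^d$, and its marginal gain at a set $S$ is $u_i^\top h(S)u_i$. They use this representation to speed up greedy maximization, and $d$ enters only their running time. We ask:

> Does the embedding dimension determine how well a submodular cost can be *minimized* under constraints?

There are reasons for doubt. The standard hard instances have embeddings with $d=2$, so an algorithm must make real use of the vectors (Remark 8.3). The map $h$ is a black box. Moreover, discretizing the embedding space takes time exponential in $d$. Nevertheless, the answer is yes, and the best ratio is $d^2$ up to a logarithmic factor.

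**Our Results.** Let $r\le d(d+1)/2$ be the dimension of the span of the matrices $u_iu_i^\top$. Call the embedding *decreasing* if $h(R)\succeq h(R')$ whenever $R\subseteq R'$. For decreasing embeddings, $r$ can be replaced by $d$ in all our upper bounds.

**Theorem 1.1** (Main result, informal version of Theorem 7.5). *Let $\mathcal F$ be any family of sets over which nonnegative linear costs can be minimized within a factor $\gamma$. Given a monotone submodular $f$ with a quadratic embedding, a randomized polynomial-time algorithm solves at most $n+1$ linear instances and returns $A\in\mathcal F$ with*
$$\mathbb E[f(A)]\le\big((1+\epsilon)r+\gamma\big)\min_{S\in\mathcal F}f(S).$$

The ratio is therefore $(1+\epsilon)r+1$ for paths, cuts, spanning trees, perfect matchings and cardinality lower bounds. It does not depend on $n$, on the curvature of $f$, or on the norms of $u_i$ and $h(S)$. The general-purpose baseline is $O(\sqrt n\log n)$ [GHIM09], which this improves whenever $d=O(n^{1/4})$. We know of no earlier bound in terms of $d$ for general quadratic embeddings.

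The method also gives $O(r)$ factors for approximating $f$ everywhere, load balancing, maximization under a submodular budget, and learning from samples (Corollaries 7.6 and 7.8–7.10). The learning result does not need access to the embedding.

**Theorem 1.2** (Lower bound, informal version of Theorem 8.2). *Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $o(d^2/\log d)$ for paths or for cuts. For decreasing embeddings, none has ratio $o(d/\log d)$.*

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 outlines the proof. Section 5 presents the linear upper bounds that serve as our benchmark, and Section 6 states the results we cite. Section 7 contains the algorithms, Section 8 proves the lower bound, and Section 9 lists what remains open.

## 2 Related Work

**Constrained submodular minimization.** Polynomial upper and lower bounds for general costs appear in [SF11, GHIM09, GKTW09, JB14]. Iyer, Jegelka and Bilmes refine them by curvature [IJB13a]. This gives no gain at curvature one, which already occurs with $d=1$. Their algorithm in [IJB13b] repeatedly minimizes linear upper bounds on $f$. We use such bounds too, and our contribution is the choice of the sets at which to take them.

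**Low-rank costs.** The closest results assume that $f$ is a concave or quasi-concave function of a few linear forms [GR13, IB19]. They obtain much smaller ratios, by an enumeration that is exponential in the number of forms. A quadratic embedding is a different hypothesis, since it constrains the marginal gains and gives no formula for $f$. For special embeddings, such as those with only $d$ distinct vectors, an $O(d)$ ratio follows easily by splitting $f$ into $d$ parts. General embeddings come with no such splitting.

**Pinning.** Our potential argument adapts the chain-rule proof of the pinning lemma [Mon08, RT12]. That lemma conditions on uniformly random coordinates and makes *most* small sets of coordinates nearly independent. We need a guarantee for an arbitrary unknown set, and we obtain it from optimal experimental designs [KW60].

**Label problems.** Our hard instances come from minimum monotone satisfying assignment; see [DS04, CMV23]. Using dispersers to create a gap polynomial in the number of variables is an idea of Umans [Uma99]. Checking consistency by short fingerprints is in the spirit of [KLM19].

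## 3 Preliminary

### 3.1 Notations

Throughout, $f:2^{[n]}\to\mathbb R$ is monotone and submodular, with $f(\emptyset)=0$. We write
$$f(S\mid R)=f(R\cup S)-f(R),\qquad \Delta(i\mid R)=f(\{i\}\mid R),\qquad m_R(S)=\sum_{i\in S}\Delta(i\mid R).$$
Thus $\Delta(i\mid R)=0$ for $i\in R$. All three quantities are nonnegative and nonincreasing in $R$.

The *live* elements at $R$ form the set $L(R)=\{j:\Delta(j\mid R)>0\}$. For $c\in\mathbb R^n$, let $c(S)=\sum_{i\in S}c_i$.

### 3.2 Goal

We want to minimize $f$ over a nonempty family $\mathcal F\subseteq2^{[n]}$. We access $\mathcal F$ only through a *$\gamma$-oracle*. Given $c\in\mathbb R^n_{\ge0}$, this oracle returns $A\in\mathcal F$ with $c(A)\le\gamma\min_{S\in\mathcal F}c(S)$.

### 3.3 Representation of $f$

**Definition 3.1** (Quadratic embedding, [LQS+23]). Vectors $u_1,\dots,u_n\in\mathbb R^d$ and a map $h:2^{[n]}\to\mathbb R^{d\times d}$ *embed* $f$ if
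$$\Delta(i\mid S)=u_i^\top h(S)u_i\qquad\text{whenever } i\notin S.$$

The algorithm receives the vectors and an oracle for $h$ or for $f$, and we count arithmetic operations. We set $r=\dim\operatorname{span}\{u_iu_i^\top\}$ and assume $r\ge1$. If the embedding is known to be decreasing, we may set $r=d$ instead.

One example is probabilistic coverage of any number of targets $z$:
$$f(S)=\sum_zw_z\Big(1-\prod_{i\in S}(1-u_i^\top M_zu_i)\Big),\qquad w_z\ge0,\quad u_i^\top M_zu_i\in[0,1].$$
Here $h(S)=\sum_zw_zM_z\prod_{i\in S}(1-u_i^\top M_zu_i)$. This embedding is decreasing if every $M_z\succeq0$.

## 4 Technique Overview

Every set $R$ gives a linear upper bound $f(S)\le f(R)+m_R(S)$. We want a cheap $R$ at which this bound is good for the unknown optimum $S$, and we grow $R$ one element at a time.

**Detecting an unknown set.** Suppose $m_R(S)$ is much larger than $f(S\mid R)$. Then adding part of $S$ sharply reduces the marginal gain of some element. Outside $S$, these relative reductions are the values of one linear functional in $r$ dimensions. An optimal design sees at least a $1/r$ share of the largest value of any such functional. Inside $S$ the embedding gives no information, but there the reduction is total, which only helps.

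**Charging the cost to the optimum.** The amount by which $S$ reduces the gain of $j$ equals the amount by which $j$ reduces the gain of $S$. Hence sampling from the design decreases $f(S\mid R)$ by about $1/r$ per unit spent. Since $f(S\mid R)$ starts at $f(S)$, we spend about $rf(S)$ before the linear bound becomes good.

## 5 Benchmark: Linear Upper Bounds

**Lemma 5.1** ([NWF78]). *For all $R$ and $S$, we have $f(S)\le f(R)+m_R(S)$.*

*Proof.* Monotonicity gives $f(S)\le f(R)+f(S\mid R)$, and submodularity gives $f(S\mid R)\le m_R(S)$. ∎

The obvious ways to choose $R$ already fail when $d=2$. Take disjoint sets $A,B,C$ of sizes $k,k^2,k^2$, and let
$$f(S)=\min\{1,|S\cap A|\}+2|S\cap B|+\tfrac12|S\cap C|.$$
The vectors $e_1$, $\sqrt2e_2$ and $e_2/\sqrt2$ on the three parts embed $f$, and $f(A)=1$.

Order the elements by largest current gain, by smallest current gain, or uniformly at random. In each case the first $k$ elements miss $A$ with probability at least $1/2$. On that event, a prefix $R$ that meets $A$ has $f(R)\ge k/2$, and any other prefix has $m_R(A)=k$. Every prefix therefore overestimates $f(A)$ by a factor $\Omega(\sqrt n)$.

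## 6 Tools from Previous Works

A probability distribution $\mu$ on finitely many vectors $a_j$ is a *$\rho$-design* if
$$\langle a_i,x\rangle^2\le\rho\sum_j\mu_j\langle a_j,x\rangle^2\qquad\text{for all } i \text{ and } x.$$

**Theorem 6.1** ([KW60, Kha96]). *Vectors that span a space of dimension at most $k$ have a $k$-design. A $(1+\epsilon)k$-design can be computed with a number of arithmetic operations polynomial in $1/\epsilon$, the number of vectors and their ambient dimension.*

The main theorem needs nothing else. The extensions use three more results.

- Makespan on unrelated machines with linear loads has a polynomial-time $2$-approximation [LST90].
- Monotone submodular maximization under a knapsack constraint has a polynomial-time $(1-1/e)$-approximation [Svi04].
- For a set system of VC dimension $v$, a sample of size $\mathrm{poly}(v,1/\epsilon,\log(1/\delta))$ meets all sets of measure at least $\epsilon$, with probability at least $1-\delta$ [HW87].

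The *randomized Exponential Time Hypothesis* (rETH; see [IP01]) states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{sN})$.

## 7 Detectors and Main Algorithm

Section 7.1 constructs the sampling distribution, and Section 7.2 analyzes the resulting ordering. Section 7.3 proves the main theorem, and Section 7.4 extends it. Fix $\epsilon\in(0,1)$ and put $\rho=(1+\epsilon)r$. When running time is irrelevant, every statement also holds with $\rho=r$.

### 7.1 Detecting Interaction with an Unknown Set

Fix $R$ with $L(R)\neq\emptyset$. For $j\in L(R)$ and $S\subseteq[n]$, define the relative reduction
$$y_j(S)=1-\frac{\Delta(j\mid R\cup S)}{\Delta(j\mid R)}\in[0,1].$$
It is nondecreasing in $S$, and it equals $1$ when $j\in S$.

**Definition 7.1** (Detector). For a distribution $\mu$ on $L(R)$, write $\bar y(S)=\sum_j\mu_jy_j(S)$. We call $\mu$ a *$\rho$-detector at $R$* if $y_i(S)\le\rho\,\bar y(S)$ for every $S$ and every $i\in L(R)\setminus S$.

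**Lemma 7.2** (Designs are detectors). *A $\rho$-detector at $R$ can be computed in polynomial time.*

*Proof.* For a general embedding, let $\mu$ be a $\rho$-design for the matrices $u_ju_j^\top/\Delta(j\mid R)$ with $j\in L(R)$. For a decreasing embedding with $r=d$, let $\mu$ be a $\rho$-design for the vectors $u_j/\sqrt{\Delta(j\mid R)}$. Theorem 6.1 computes either one.

Fix $S$ and define, for $j\in L(R)$,
$$X=h(R)-h(R\cup S),\qquad x_j=\frac{u_j^\top Xu_j}{\Delta(j\mid R)},\qquad Y=\max_{j\in L(R)}|x_j|.$$
If $j\notin S$, the embedding applies at both $R$ and $R\cup S$, so $y_j(S)=x_j$. If $j\in S$, then $y_j(S)=1$. Consequently,
$$y_j(S)\ge\min\{1,|x_j|\}\ \text{ for } j\in L(R),\qquad y_i(S)\le\min\{1,Y\}\ \text{ for } i\in L(R)\setminus S.\tag{1}$$
If $Y=0$ we are done, so assume $Y>0$. We claim that
$$\sum_j\mu_j|x_j|\ge Y/\rho.\tag{2}$$
In the general case, the design property gives $Y^2\le\rho\sum_j\mu_jx_j^2\le\rho Y\sum_j\mu_j|x_j|$. In the decreasing case, write $X=\sum_kz_kz_k^\top$. Summing the design inequalities for the vectors $z_k$ gives $0\le x_i\le\rho\sum_j\mu_jx_j$ for every $i\in L(R)$. So (2) holds in both cases.

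By concavity, $\min\{1,x\}\ge\min\{1,Y\}\,x/Y$ for $x\in[0,Y]$. Together with (1) and (2), this gives
$$\bar y(S)\ge\frac{\min\{1,Y\}}{Y}\sum_j\mu_j|x_j|\ge\frac{\min\{1,Y\}}{\rho}\ge\frac{y_i(S)}{\rho}$$
for every $i\in L(R)\setminus S$. ∎

**Lemma 7.3** (Undetected sets are nearly additive). *If $\mu$ is a $\rho$-detector at $R$, then every $S$ satisfies*
$$f(S\mid R)\ge\big(1-\rho\,\bar y(S)\big)\,m_R(S).$$

*Proof.* List $S\cap L(R)$ as $i_1,\dots,i_k$, and let $S_l=\{i_1,\dots,i_l\}$. The detector property gives $y_{i_l}(S_{l-1})\le\rho\,\bar y(S_{l-1})\le\rho\,\bar y(S)$. Therefore
$$f(S\mid R)\ge\sum_{l=1}^k\Delta(i_l\mid R\cup S_{l-1})=\sum_{l=1}^k\big(1-y_{i_l}(S_{l-1})\big)\Delta(i_l\mid R)\ge\big(1-\rho\,\bar y(S)\big)m_R(S).$$
The last step also uses that elements outside $L(R)$ contribute nothing to $m_R(S)$. ∎

### 7.2 The Random Chain

**Algorithm 1** (Random chain).

1. Set $R_0=\emptyset$ and $t=0$.
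2. While $L(R_t)\ne\emptyset$:
   - compute a $\rho$-detector $\mu$ at $R_t$;
   - draw $j\in L(R_t)$ with probability proportional to $\mu_j/\Delta(j\mid R_t)$;
   - set $R_{t+1}=R_t\cup\{j\}$ and increase $t$ by one.
3. Return the chain $R_0\subset R_1\subset\dots\subset R_T$.

Clearly $T\le n$. In the next theorem, the algorithm knows neither $S$ nor $\gamma$.

**Theorem 7.4** (Linearization). *Fix $S\subseteq[n]$ and $\gamma>0$. Let $\sigma$ be the first $t$ with $\gamma\,m_{R_t}(S)\le(\rho+\gamma)f(S\mid R_t)$. Then $\sigma\le T$, and*
$$\mathbb E\big[f(R_\sigma)+\gamma\,m_{R_\sigma}(S)\big]\le(\rho+\gamma)f(S).$$

*Proof.* We have $m_{R_T}(S)=0$, so $\sigma\le T$. Define
$$Z_t=f(R_t)+(\rho+\gamma)f(S\mid R_t).$$
Condition on a history with $t<\sigma$, and write $R=R_t$. Then $m_R(S)>0$ and $f(S\mid R)/m_R(S)<\gamma/(\rho+\gamma)$. Lemma 7.3 yields
$$\bar y(S)\ge\frac1\rho\Big(1-\frac{\gamma}{\rho+\gamma}\Big)=\frac1{\rho+\gamma}.\tag{3}$$

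The algorithm draws $j$ with probability $\tau\mu_j/\Delta(j\mid R)$, where $\tau>0$ is the normalizing constant. Hence
$$\mathbb E\big[f(R_{t+1})-f(R)\big]=\sum_j\tau\mu_j=\tau.$$
Expanding the definitions shows that
$$f(S\mid R)-f(S\mid R\cup\{j\})=\Delta(j\mid R)-\Delta(j\mid R\cup S)=y_j(S)\,\Delta(j\mid R).$$
So the expected decrease of $f(S\mid R)$ is $\tau\bar y(S)$. By (3),
$$\mathbb E[Z_{t+1}-Z_t]=\tau\big(1-(\rho+\gamma)\bar y(S)\big)\le0.$$

Thus $Z_{\min\{t,\sigma\}}$ is a supermartingale. Since $\sigma\le n$, we get $\mathbb E[Z_\sigma]\le Z_0=(\rho+\gamma)f(S)$. Finally, the definition of $\sigma$ gives $f(R_\sigma)+\gamma\,m_{R_\sigma}(S)\le Z_\sigma$. ∎

### 7.3 Constrained Minimization with the Random Chain

**Algorithm 2** (Constrained minimization).

1. Run Algorithm 1.
2. For $t=0,\dots,T$, call the $\gamma$-oracle with costs $c_i=\Delta(i\mid R_t)$, obtaining $A_t$.
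3. Return the set $A_t$ with the smallest value of $f$.

**Theorem 7.5** (Formal version of Theorem 1.1). *Algorithm 2 makes at most $n+1$ calls to the $\gamma$-oracle and uses $\mathrm{poly}(n,d,1/\epsilon)$ further operations and queries. Its output $A\in\mathcal F$ satisfies*
$$\mathbb E[f(A)]\le\big((1+\epsilon)r+\gamma\big)\min_{S\in\mathcal F}f(S).$$

*Proof.* The running time follows from Lemma 7.2. Let $S$ be optimal. By Lemma 5.1, every $t$ satisfies
$$f(A)\le f(A_t)\le f(R_t)+m_{R_t}(A_t)\le f(R_t)+\gamma\,m_{R_t}(S).$$
Take $t=\sigma$ and apply Theorem 7.4. ∎

**Corollary 7.6** (Approximation everywhere). *In time $\mathrm{poly}(n,d,1/\epsilon,\log(1/\delta))$ one can compute a list $\mathcal R$ of sets such that, with probability at least $1-\delta$,*
$$f(S)\le\min_{R\in\mathcal R}\big(f(R)+m_R(S)\big)\le(1+\epsilon)(\rho+1)f(S)\qquad\text{for all } S\subseteq[n].$$

*Proof.* Let $\mathcal R$ consist of the members of $K=\lceil(n+\ln(1/\delta))/\ln(1+\epsilon)\rceil$ independent chains. The first inequality is Lemma 5.1.

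For the second, fix $S$. By Theorem 7.4 with $\gamma=1$ and Markov's inequality, one chain fails with probability at most $1/(1+\epsilon)$. All $K$ fail with probability at most $\delta e^{-n}$. A union bound over $S$ finishes the proof. ∎

### 7.4 An Extension: One Linear Cost for Each Budget

When a problem involves many cost functions, we cannot try every combination of prefixes. The next theorem replaces the whole chain by one linear function.

**Theorem 7.7** (Linear surrogate). *Given $\beta\ge0$ and $\delta\in(0,1)$, one can compute in polynomial time a vector $c\in\mathbb R_{\ge0}^n$ such that, with probability at least $1-\delta$:*

1. *$c(S)\le6f(S)$ for every $S$ with $f(S)\le\beta$;*
2. *$f(S)\le32\rho\beta+c(S)$ for every $S$.*

*Proof.* Let $K$ be the least even integer that is at least $32(n+\ln(1/\delta))$. Draw $K$ independent chains, and let $R^a$ be the last member of chain $a$ with $f(R^a)\le16\rho\beta$. Define $c_i$ to be the $(K/2)$-th smallest of the numbers $\Delta(i\mid R^a)$.

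*Part 1.* Fix $S$ with $f(S)\le\beta$, and call chain $a$ *good* if $m_{R^a}(S)\le2f(S)$. Theorem 7.4 with $\gamma=\rho$ gives
$$m_{R_\sigma}(S)\le2f(S\mid R_\sigma)\le2f(S)\qquad\text{and}\qquad\mathbb E[f(R_\sigma)]\le2\rho\beta.$$
By Markov's inequality, $R_\sigma\subseteq R^a$ with probability at least $7/8$, and then the chain is good. Hoeffding's inequality shows that the set $G$ of good chains has $|G|\ge3K/4$, except with probability $e^{-K/32}$. By a union bound, this holds for all such $S$ with probability at least $1-\delta$.

For each $i$, at least $K/2$ chains have $\Delta(i\mid R^a)\ge c_i$. At least $|G|-K/2\ge|G|/3$ of these are good. Hence
$$\frac{|G|}{3}\,c(S)\le\sum_{a\in G}m_{R^a}(S)\le2|G|f(S).$$

*Part 2.* Assign each $i\in S$ to exactly $K/2$ chains with $\Delta(i\mid R^a)\le c_i$. Let $S^a$ be the set assigned to chain $a$. Submodularity gives $f(S^a)\ge\sum_{i\in S^a}\Delta(i\mid S\cap[i-1])$. Summing over $a$ and applying Lemma 5.1,
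$$\frac K2f(S)\le\sum_af(S^a)\le\sum_a\big(f(R^a)+c(S^a)\big)\le16\rho\beta K+\frac K2c(S).$$
Dividing by $K/2$ proves the claim. ∎

**Corollary 7.8** (Load balancing). *Let $f_1,\dots,f_k$ be monotone submodular functions, each with its own given embedding of parameter at most $r$. With high probability, a polynomial-time algorithm finds a partition $(S_1,\dots,S_k)$ of $[n]$ for which $\max_lf_l(S_l)$ is within a factor $64\rho+12$ of the optimum.*

For general functions, the ratio in [SF11] is $O(\sqrt{n\log n})$, with a lower bound of $\Omega(\sqrt{n/\log n})$.

*Proof.* Put $\beta_0=\max_i\min_lf_l(\{i\})$, so that $\beta_0\le\mathrm{OPT}\le n\beta_0$. Try $\beta=2^j\beta_0$ for $0\le j\le\lceil\log_2n\rceil$. One of these values lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$.

For that value, compute a surrogate for each $f_l$, with failure probability $\delta/k$ each. By Part 1, the optimal partition has linear loads at most $6\,\mathrm{OPT}$. So [LST90] finds a partition with linear loads at most $12\,\mathrm{OPT}$. Part 2 gives the bound. ∎

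**Corollary 7.9** (Submodular budgets). *Let $g$ be any nonnegative monotone submodular function. With high probability, a polynomial-time algorithm finds $A$ with*
$$g(A)\ge(1-1/e)\max_{f(S)\le\beta}g(S)\qquad\text{and}\qquad f(A)\le(32\rho+6)\beta.$$

*Proof.* Apply [Svi04] to the knapsack $c(S)\le6\beta$. By Part 1, it contains every set with $f(S)\le\beta$. Part 2 bounds $f(A)$. ∎

**Corollary 7.10** (Learning without the embedding). *Suppose only that $f$ has some embedding with a known parameter $r$. From $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ independent samples $(S,f(S))$ from any distribution, one can compute in polynomial time a function $\hat f$ such that, with probability at least $1-\delta$,*
$$\Pr_S\big[\hat f(S)\le f(S)\le76r\,\hat f(S)\big]\ge1-\epsilon.$$

For general functions the factor must be $\widetilde\Omega(n^{1/3})$ [BH18]. We follow the approach of that paper in reducing to halfspaces.

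*Proof.* Define the *level* of $S$ as the least $\beta\in\{0\}\cup2^{\mathbb Z}$ with $f(S)\le\beta$. For nonempty $S$, the value $f(S)$ lies between $\max_{i\in S}f(\{i\})$ and $n$ times that number. So there are $\Lambda=O(n\log 2n)$ levels.

At level $\beta$, call $S$ *positive* if $f(S)\le\beta$ and *negative* if $f(S)>38r\beta$. By Theorem 7.7 with $\rho=r$, some halfspace $c(S)\le6\beta$ contains all positive sets and no negative set. For each level seen in the sample, use linear programming to find a halfspace consistent with the positive and negative samples.

At a fixed level, the sets of examples that a halfspace misclassifies form a system of VC dimension at most $n+1$. By [HW87] and a union bound, the following holds with probability at least $1-\delta$. Each learned halfspace errs on measure at most $\epsilon/(2\Lambda)$, and each unseen level has measure at most $\epsilon/(2\Lambda)$.

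Set $\hat f(S)=\beta/2$, where $\beta$ is the least seen level whose halfspace contains $S$. If there is none, set $\hat f(S)=0$. Outside measure $\epsilon$, the level of $S$ was seen and no halfspace errs on $S$. Then $\beta\le2f(S)$ and $f(S)\le38r\beta$. ∎

## 8 Lower Bound Analysis

We first create a gap for monotone formulas, and then turn the formulas into graphs. The variables of a monotone formula are called *labels*. A set $X$ of labels *satisfies* the formula if setting exactly these labels to true does.

**Lemma 8.1** (Gap formula). *Fix an integer $B\ge2$. Let $\varphi$ be a 3-CNF formula on $N=B^2\ell$ variables, and let $q=2^\ell$. In randomized time $2^{O(N/B)}N^{O(B)}$, one can build a monotone formula $\Psi$ on the labels $[q]$ such that, with probability at least $1-2^{-q}$:*

1. *if $\varphi$ is satisfiable, then some set of at most $2N$ labels satisfies $\Psi$;*
2. *if some set of at most $q/2$ labels satisfies $\Psi$, then $\varphi$ is satisfiable.*

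*Proof.* Split the variables into $B$ blocks of $b=B\ell$ variables each.

*Label sets.* For each $z\in\{0,1\}^b$, let $E_z$ be the set formed by $b+2$ independent uniform draws from $[q]$. Fix $X$ with $|X|\le q/2$, and fix $q$ distinct strings. All their sets lie in $X$ with probability at most $2^{-(b+2)q}$. There are at most $2^q2^{bq}$ such choices. So with probability at least $1-2^{-q}$,
$$|\{z:E_z\subseteq X\}|<q\qquad\text{whenever } |X|\le q/2.\tag{4}$$

*Fingerprints.* Choose a prime $p$ with $bq^2<p\le2bq^2$. Read each string $z$ as the coefficients of a polynomial of degree less than $b$ over $\mathbb F_p$. Two distinct strings agree at fewer than $b$ points. Hence any family of fewer than $q$ strings takes pairwise distinct values at some $\xi\in\mathbb F_p$.

*The formula.* Let $C$ be a clause, $\xi\in\mathbb F_p$ and $w\in\mathbb F_p^B$. The collection $\mathcal E(C,\xi,w)$ contains the full set $[q]$. It also contains $E_z$ whenever, for some block $k$, we have $z(\xi)=w_k$ and assigning $z$ to block $k$ makes a literal of $C$ true. Define
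$$\Psi=\bigwedge_{\xi\in\mathbb F_p}\ \bigvee_{w\in\mathbb F_p^B}\ \bigwedge_{C}\ \bigvee_{E\in\mathcal E(C,\xi,w)}\ \bigwedge_{\lambda\in E}\lambda .$$
Its size is at most $p^{B+1}2^b\,\mathrm{poly}(N)\le2^{4N/B}N^{O(B)}$.

*Part 1.* Let $z_1,\dots,z_B$ be the blocks of a satisfying assignment, and put $X=\bigcup_kE_{z_k}$. Then $|X|\le B(b+2)\le2N$. For every $\xi$, the choice $w_k=z_k(\xi)$ makes the term of every clause true. So $X$ satisfies $\Psi$.

*Part 2.* Suppose that $X$ satisfies $\Psi$ and $|X|\le q/2$. By (4), some $\xi$ is such that $z\mapsto z(\xi)$ is injective on $\mathcal Z=\{z:E_z\subseteq X\}$. Take a vector $w$ that witnesses the conjunct for this $\xi$.

Assign to block $k$ the unique $z\in\mathcal Z$ with $z(\xi)=w_k$, or any string if there is none. For each clause $C$, some member of $\mathcal E(C,\xi,w)$ lies in $X$, and it cannot be $[q]$. So there are a block $k$ and a string $z\in\mathcal Z$ with $z(\xi)=w_k$ that makes a literal of $C$ true. By uniqueness, $z$ is the string we assigned to block $k$. Thus $\varphi$ is satisfied. ∎

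**Theorem 8.2** (Formal version of Theorem 1.2). *Assume rETH, and consider minimizing $f$ over the $s$–$t$ paths, or over the $s$–$t$ cuts, of a series-parallel multigraph. No randomized algorithm running in time $\mathrm{poly}(n,d)$ has ratio $o(d^2/\log d)$. If $h$ is diagonal, positive semidefinite and decreasing, no such algorithm has ratio $o(d/\log d)$.*

*Proof.* Turn each leaf of $\Psi$ into an edge carrying its label. For paths, replace AND by series composition and OR by parallel composition. By induction on the formula, $X$ satisfies $\Psi$ exactly when the edges with labels in $X$ contain an $s$–$t$ path. For cuts, exchange the two compositions. Then $X$ satisfies $\Psi$ exactly when these edges contain an $s$–$t$ cut.

Let $f(S)$ be the number of distinct labels on the edge set $S$. In both cases, the minimum of $f$ is the least size of a satisfying set. We use two embeddings.

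- Take $d=q$, and give label $\lambda$ the vector $e_\lambda$. Let $h(S)$ be diagonal, with entry $1$ for the labels absent from $S$ and $0$ for the others. This embedding is positive semidefinite and decreasing.
- Take the least $d$ with $\binom d2\ge q$, and identify the labels with distinct pairs $\{a,a'\}\subseteq[d]$. Give such a label the vector $e_a+e_{a'}$. Set $h(S)_{aa'}=h(S)_{a'a}=1/2$ when the label is absent from $S$, and set all other entries to zero. Here $d^2=\Theta(q)$.

In either case, the assumed ratio is $o(q/\log q)$. For fixed $B$ and large $N$, this is below the gap $q/(4N)=q/(4B^2\log_2q)$ of Lemma 8.1. By Markov's inequality, a ratio in expectation suffices as well.

We can therefore decide $\varphi$ with bounded error by testing whether the returned solution has cost at most $q/2$. Padding makes $N$ divisible by $B^2$. The total time is $2^{O(N/B)}N^{O(B)}$, where the implied constants do not depend on $B$. A large enough $B$ contradicts rETH. ∎

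**Remark 8.3** (The vectors must be given). The $\Omega(\sqrt{n/\log n})$ lower bounds of [SF11] for cardinality constraints and for approximation everywhere use monotone functions of $|S\cap P|$ and $|S\setminus P|$, for a hidden set $P$. These functions are embedded by $u_i=e_1$ on $P$ and $u_i=e_2$ elsewhere. So Theorem 7.5 and Corollary 7.6 fail for $d=2$ if the algorithm has only a value oracle.

## 9 Conclusion

A quadratic embedding in dimension $d$ reduces constrained submodular minimization to linear minimization, at an additive cost of about $d^2/2$ in the approximation ratio. For decreasing embeddings, the cost is about $d$. Under rETH, both bounds are optimal up to a factor $O(\log d)$.

Three gaps remain. The first is that logarithmic factor. The second concerns embeddings that are positive semidefinite but not decreasing, where our bounds are $d/\log d$ and $d^2$. The third is approximation everywhere, to which Theorem 8.2 does not apply, so the factor in Corollary 7.6 may not be optimal.
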